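# What the synchronized state remembers: minimal time control of parabolic systems with two components or all-to-all coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the common state reached by the components of a linear parabolic system when an $L^2$-bounded control synchronizes them in minimal time. The control region is separated from the rest of the domain by a smooth compact interface. For two components, equal row sums and a rank condition (Kalman's, if there is one control), we prove that one snapshot of this scalar state, at a known later time, determines both initial components, the bound of the controls and the optimal time. Under the same assumptions the state is never zero, and synchronization, whenever feasible, is strictly faster than null control. For $n$ components with all-to-all coupling, we identify exactly which data the synchronized state determines. These conclusions fail when the control acts on the whole domain.

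## 1 Introduction

### 1.1 Synchronized states and control

When oscillators, cells or agents synchronize, many states are replaced by one, and information is normally lost. In the consensus system $\dot{\mathbf X}+A\mathbf X=\mathbf 0$, with $A$ the Laplacian of a connected graph, all components tend to the mean of the initial data. Nothing else about those data survives.

For controlled PDEs, exact synchronization means that the components agree from some finite time on, with the control switched off. Li and Rao [6] studied the resulting common state for coupled wave equations. In a special case it is independent of the control. In general it depends on the control, and they estimated its distance from the solution of a control-independent problem.

For parabolic systems with constant coefficients, null controllability and partial null controllability are characterized by rank conditions [1, 2]. Wang and Yan [10] characterized exact synchronizability and studied synchronization in minimal time. They determined when an optimal control exists, proved its uniqueness and described it through the adjoint system. Their optimal control singles out one synchronized state. To our knowledge this state has not been studied, and it is the subject of this paper.

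### 1.2 Formulation of the problem

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set of class $C^2$, and let $\omega\subset\Omega$ be open and nonempty. For $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, with $n\ge2$, consider
$$
\begin{cases}
\mathbf y_t-\Delta \mathbf y+A\mathbf y=\chi_\omega B\mathbf u&\text{in }\Omega\times(0,\infty),\\
\mathbf y=\mathbf 0&\text{on }\partial\Omega\times(0,\infty),\\
\mathbf y(0)=\mathbf y_0\in L^2(\Omega)^n.
\end{cases}\tag{1.1}
$$
Put $\mathbf 1=(1,\dots,1)^\top$ and $S=\{f\mathbf 1:f\in L^2(\Omega)\}$. Define the matrix $D$ by $D\mathbf y=(y_1-y_2,\dots,y_{n-1}-y_n)^\top$. Let $\mathcal U_M$ be the closed ball of radius $M>0$ about the origin in $L^2(0,\infty;L^2(\Omega)^m)$. The minimal time problem of [10] is
$$
T(M,\mathbf y_0)=\inf\{T\ge0:\ \text{for some }\mathbf u\in\mathcal U_M,\ \ \mathbf u=\mathbf 0\text{ and }\mathbf y\in S\text{ on }[T,\infty)\},
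$$
with $\inf\emptyset=\infty$. We use two results from [10] (Theorem 2.1 and Lemma 3.4 in the arXiv version).

**$(a_1)$** Suppose that all row sums of $A$ are equal, so that $DA=\widetilde AD$ for some matrix $\widetilde A$, and that $\operatorname{rank}(DB,DAB,\dots,DA^{n-2}B)=n-1$. For each $\mathbf y_0\notin S$ there is $M(\mathbf y_0)\in[0,\infty)$ such that an optimal control exists exactly when $M>M(\mathbf y_0)$. In that case $T=T(M,\mathbf y_0)$ is positive, and the optimal control $\mathbf u^*$ is unique and has norm $M$. On $(0,T)$,
$$
\mathbf u^*=\chi_\omega B^\top D^\top\boldsymbol\psi^*,\qquad \boldsymbol\psi^*_t+\Delta\boldsymbol\psi^*-\widetilde A^\top\boldsymbol\psi^*=\mathbf 0,\tag{1.2}
$$
where $\boldsymbol\psi^*\in C([0,T);L^2(\Omega)^{n-1})$ satisfies the Dirichlet condition.

**$(a_2)$** If the row sums are not all equal, and if $\mathbf u=\mathbf 0$ and $\mathbf y\in S$ on $[T,\infty)$, then $\mathbf y=\mathbf 0$ on $[T,\infty)$.

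Thus only case $(a_1)$ can produce a nonzero common state. In this case let $\mu$ be the common row sum, and put
$$
\mathcal D=\{(M,\mathbf y_0):\ \mathbf y_0\notin S,\ M>M(\mathbf y_0)\}.
$$
For $(M,\mathbf y_0)\in\mathcal D$, the optimal trajectory has the form
$$
\mathbf y(t)=\sigma(t)\mathbf 1,\qquad \sigma(t)=e^{(t-T)(\Delta-\mu)}\sigma(T)\qquad(t\ge T),\tag{1.3}
$$
where $\Delta$ is the Dirichlet Laplacian. We call $\sigma$ the *synchronized state* of $(M,\mathbf y_0)$.

### 1.3 Aim, motivation and hypotheses

**Aim.** We ask how much of $(M,\mathbf y_0)$ can be recovered from $\sigma$. In particular, can $\sigma$ vanish? That is, can the fastest way to synchronize the components be to drive all of them to zero?

**Motivation.** If (1.1) is null controllable, a suitable control sends any initial state to zero. Hence the final state alone says nothing about $\mathbf y_0$ when the control is arbitrary. For the optimal control, one would expect the single function $\sigma$ to retain one function's worth of initial data, as in the consensus system. We show that it retains more when the control is localized. This does not follow from classical backward uniqueness, because different data are driven by different, unknown controls.

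A finite-dimensional comparison of time optimal controls for two nested targets, a point and a ball around it, appears in [8]. Our targets are $\{\mathbf 0\}$ and $S$.

**Hypotheses.**

- **$(H)$** $DA=aD$ for some $a\in\mathbb R$, and $\operatorname{rank}(DB)=n-1$.
- **$(G)$** The interface $\Sigma=\partial\omega\cap\Omega$ is a nonempty compact $C^\infty$ hypersurface without boundary (a finite set if $d=1$), and $\omega$ lies locally on one side of it.

**$(b_1)$** Hypothesis $(H)$ implies the assumptions of $(a_1)$, with $\widetilde A=aI$. For $n=2$ it is equivalent to them.

**$(b_2)$** In general, $DA=aD$ means that $A=aI+\mathbf 1\mathbf c^\top$ for some $\mathbf c\in\mathbb R^n$. Every component then feels the same weighted sum of all components. We call this *all-to-all coupling*.

**$(b_3)$** Hypothesis $(G)$ holds for every smooth domain $\omega\Subset\Omega$. It implies that $\Omega\setminus\overline\omega\ne\emptyset$.

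### 1.4 Plan of the paper

Section 2 states the results. Section 3 reduces the problem to a scalar one and prepares the tools. Section 4 proves a uniqueness theorem for minimal norm controls, from which Section 5 derives the results.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. A quantity is $O(p^{-\infty})$ if it is $O(p^{-N})$ for every $N$ as $p\to+\infty$.

## 2 Main results

We first introduce two vectors and one space.

**Two combinations of the components.** Under $(H)$ the matrix $DBB^\top D^\top$ is invertible. Hence the range of $BB^\top D^\top$ is a hyperplane not containing $\mathbf 1$. There are therefore unique $\boldsymbol\ell,\boldsymbol\kappa\in\mathbb R^n$ with
$$
\boldsymbol\ell^\top BB^\top D^\top=0,\qquad \boldsymbol\ell\cdot\mathbf 1=1,\qquad \boldsymbol\kappa=A^\top\boldsymbol\ell-\mu\boldsymbol\ell.\tag{2.1}
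$$
Note that $\boldsymbol\kappa\cdot\mathbf 1=0$. Both $\boldsymbol\ell\cdot\mathbf y_0$ and $\boldsymbol\kappa\cdot\mathbf y_0$ are elements of $L^2(\Omega)$.

**Freely evolved states.** Let $\Lambda=-\Delta+a$, with domain $H^2(\Omega)\cap H^1_0(\Omega)$. Let $(e_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_j\to+\infty$. Define the linear space
$$
\mathcal F=\bigcup_{\varepsilon>0}e^{-\varepsilon\Lambda}L^2(\Omega).
$$
Its elements are real analytic in $\Omega$, by the spatial analyticity of solutions of the heat equation.

**Theorem 2.1.** *Assume $(H)$ and $(G)$. Let $(M,\mathbf y_0)\in\mathcal D$ have optimal time $T$ and synchronized state $\sigma$.*

*(i) If $\boldsymbol\kappa\cdot\mathbf y_0=0$, then $\sigma(t)=e^{t(\Delta-\mu)}(\boldsymbol\ell\cdot\mathbf y_0)$ for $t\ge T$.*

*(ii) If $\boldsymbol\kappa\cdot\mathbf y_0\ne0$, then $\sigma(T)\notin\mathcal F$. Moreover, for every $t\ge T$ we have $\sigma(t)\ne0$ and*
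$$
T=t+\limsup_{j\to\infty}\frac{\log|\langle\sigma(t),e_j\rangle|}{\lambda_j}.\tag{2.2}
$$

*(iii) Suppose that $\boldsymbol\kappa\cdot\mathbf y_0\ne0$. Let $(\bar M,\bar{\mathbf y}_0)\in\mathcal D$ have optimal time $\bar T$ and synchronized state $\bar\sigma$. Let $t>\max(T,\bar T)$, and let $\Omega_0\subset\Omega$ be open and nonempty. Then $\sigma(t)=\bar\sigma(t)$ in $\Omega_0$ if and only if*
$$
T=\bar T,\qquad \boldsymbol\ell\cdot\mathbf y_0=\boldsymbol\ell\cdot\bar{\mathbf y}_0,\qquad\boldsymbol\kappa\cdot\mathbf y_0=\boldsymbol\kappa\cdot\bar{\mathbf y}_0.\tag{2.3}
$$

For two components, either $\boldsymbol\kappa=\mathbf 0$ and only a weighted mean survives, or nothing is lost.

**Theorem 2.2.** *Let $n=2$, assume $(H)$ and $(G)$, and put $\mathbf b=BB^\top D^\top\in\mathbb R^2$. Then $\boldsymbol\kappa\ne\mathbf 0$ if and only if*
$$
\operatorname{rank}(\mathbf b,A\mathbf b)=2.\tag{2.4}
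$$
*Under (2.4), every pair in $\mathcal D$ satisfies $\boldsymbol\kappa\cdot\mathbf y_0\ne0$. If, under (2.4), the synchronized states of two pairs in $\mathcal D$ agree on a nonempty open set at one time $t>\max(T,\bar T)$, then*
$$
\mathbf y_0=\bar{\mathbf y}_0\qquad\text{and}\qquad M=\bar M.
$$

Let $\widehat T(M,\mathbf y_0)$ be the minimal time of null control, defined like $T(M,\mathbf y_0)$ with $\{\mathbf 0\}$ in place of $S$. Let $T_{A'}(M,\mathbf y_0)$ be the minimal synchronization time when $A$ is replaced by $A'$.

**Theorem 2.3.** *Assume $(H)$ and $(G)$. Let $(M,\mathbf y_0)\in\mathcal D$ with $\boldsymbol\kappa\cdot\mathbf y_0\neq0$. If $A_i\to A$ and no $A_i$ has all its row sums equal, then*
$$
T(M,\mathbf y_0)<\widehat T(M,\mathbf y_0)\le\liminf_{i\to\infty}T_{A_i}(M,\mathbf y_0).
$$

So the optimal time is discontinuous in the coupling matrix for every such pair. The localization of the control is essential for these theorems.

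**Proposition 2.4.** *Assume $(H)$ and $\omega=\Omega$. For each $(M,\mathbf y_0)\in\mathcal D$ there is $f\in L^2(\Omega)$ such that $(M,\mathbf y_0-f\mathbf 1)$ belongs to $\mathcal D$ and has synchronized state $0$.*

**Remark 2.5.**

(a) For $m=1$, (2.4) is Kalman's condition $\operatorname{rank}(B,AB)=2$. The basic example is
$$
\partial_ty_1-\Delta y_1=y_2-y_1+\chi_\omega u,\qquad \partial_ty_2-\Delta y_2=y_1-y_2.
$$

(b) Let $A=nI-\mathbf 1\mathbf 1^\top$, and let each of the first $n-1$ components have its own control. Then $\boldsymbol\ell\cdot\mathbf y_0=y_{0,n}$ and $\boldsymbol\kappa\cdot\mathbf y_0=ny_{0,n}-\sum_iy_{0,i}$.

(c) We do not treat general couplings when $n\ge3$, or nonsmooth interfaces. We prove uniqueness of the recovered data, not a stability estimate.

## 3 Preliminaries

### 3.1 Transformation of the problem

Put $\gamma=\mu-a$ and
$$
\theta(s)=\int_0^se^{-\gamma r}\,dr\qquad(s\in\mathbb R),\qquad\text{so that}\quad\theta(0)=0,\quad\theta'=1-\gamma\theta>0.
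$$
The variable $s$ will be the time remaining before synchronization.

For $T>0$, let $\mathcal Y_T$ be the linear space of functions $u=\chi_\omega\psi$, where $\psi:(0,\infty)\to L^2(\Omega)$ satisfies
$$
\psi(s+h)=e^{-h\Lambda}\psi(s)\quad(s,h>0),\qquad u\in L^2(0,T;L^2(\Omega)).
$$
Nothing else is assumed about $\psi(s)$ as $s\to0$. By the spectral theorem,
$$
\|\psi^{(k)}(s)\|\le C(s)^{k+1}k!\qquad(s>0,\ k\ge0).\tag{3.1}
$$
For $i=0,1$ and $h\geq0$, define
$$
L_iu=\int_0^T\theta(s)^ie^{-s\Lambda}u(s)\,ds,\qquad c_i[u](h)=\int_0^T\theta(s)^i\langle u(s),u(s+h)\rangle\,ds.
$$
For $u\in\mathcal Y_T$, the functions $c_i[u]$ are continuous on $[0,\infty)$, and
$$
c_i[u](h)=\langle L_iu,\psi(h)\rangle\qquad(h>0).\tag{3.2}
$$
If $L_0u=0$, letting $h\to0$ gives $\int_0^T\|u\|^2ds=0$. Thus
$$
u\in\mathcal Y_T,\quad L_0u=0\quad\Longrightarrow\quad u=0\text{ on }(0,T).\tag{3.3}
$$

**Lemma 3.1.** *Assume $(H)$. Let $(M,\mathbf y_0)\in\mathcal D$, $T=T(M,\mathbf y_0)$, $z_0=\boldsymbol\kappa\cdot\mathbf y_0$ and $w_0=\boldsymbol\ell\cdot\mathbf y_0$. There is $u\in\mathcal Y_T$ such that*
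$$
L_0u=-e^{-T\Lambda}z_0,\qquad L_1u=e^{-T\Lambda}\big(e^{-\gamma T}w_0-\theta(T)z_0\big)-\sigma(T).\tag{3.4}
$$

*Proof.* Let $\psi(s)=\boldsymbol\kappa^\top BB^\top D^\top\boldsymbol\psi^*(T-s)$ for $0<s\le T$, and continue it by the semigroup. Since $\widetilde A=aI$, (1.2) shows that $u=\chi_\omega\psi\in\mathcal Y_T$.

Because $\boldsymbol\kappa\cdot\mathbf 1=0$, the row $\boldsymbol\kappa^\top$ is a combination of the rows of $D$. Hence $\boldsymbol\kappa^\top A=a\boldsymbol\kappa^\top$. Along the optimal trajectory, put $z=\boldsymbol\kappa\cdot\mathbf y$ and $w=\boldsymbol\ell\cdot\mathbf y$. By (1.2) and (2.1),
$$
z_t+\Lambda z=u(T-t),\qquad w_t+(\Lambda+\gamma)w=-z\qquad(0<t<T).
$$
Also $z(T)=0$ and $w(T)=\sigma(T)$. Duhamel's formula for $z$ gives the first identity. Inserting it into Duhamel's formula for $w$ and exchanging the integrals gives the second. ∎

### 3.2 A criterion for differentiability in time

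Minimal norm null controls of the heat equation are known to behave singularly near the final time; see [7]. The next lemma shows that a second, weighted identity forces regularity. Ervedoza and Zuazua [3] tested the optimality condition against time translates to obtain smooth controls for time-reversible systems. We borrow that idea, although our controls carry no cutoff in time.

**Lemma 3.2.** *Let $u\in C^\infty((0,\infty);L^2(\Omega))\cap L^2(0,T;L^2(\Omega))$. Suppose that $c_0=c_0[u]$ and $c_1=c_1[u]$ belong to $C^\infty([0,1])$. Then $u\in H^1(0,T;L^2(\Omega))$, and for $0<h\le1$,*
$$
c_0[u'](h)=\langle u(T),u'(T+h)\rangle-\langle u(0),u'(h)\rangle-c_0''(h),\tag{3.5}
$$
$$
c_1[u'](h)=\theta(T)\langle u(T),u'(T+h)\rangle-c_0'(h)+\gamma c_1'(h)-c_1''(h).\tag{3.6}
$$

*Proof.* Expanding the square gives
$$
\int_0^T\theta^i\|f(s+h)-f(s)\|^2ds=c_i[f](0)-2c_i[f](h)+\int_h^{T+h}\theta(s-h)^i\|f(s)\|^2ds.\tag{3.7}
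$$
We use this identity three times, with $h\to0^+$.

**Step 1. An unweighted estimate.** Take $i=0$ and $f=u$. The last integral in (3.7) equals $c_0(0)-\int_0^h\|u\|^2ds+O(h)$. Hence
$$
\int_0^T\|u(s+h)-u(s)\|^2ds+\int_0^h\|u\|^2ds=O(h).\tag{3.8}
$$

**Step 2. We show that $\int_0^T\theta\|u'\|^2ds<\infty$.** Take $i=1$ and $f=u$, and call the left side of (3.7) $I(h)$. By (3.8), the last integral differs by $O(h^2)$ from $\int_0^{T+h}\theta(s-h)\|u(s)\|^2ds$, which is smooth in $h$. So
$$
I(h)=\alpha_0+\alpha_1h+O(h^2)
$$
for some constants $\alpha_0,\alpha_1$. On the other hand, split the integral $I(h)$ at any $s_0\in(0,T)$. By (3.8) and the smoothness of $u$ away from $0$,
$$
0\le I(h)\le C\theta(s_0)h+C(s_0)h^2,
$$
where the first constant does not depend on $s_0$. Since $\theta(0)=0$, this forces $\alpha_0=\alpha_1=0$. Fatou's lemma, applied to $I(h)/h^2$, proves the claim.

**Step 3. We remove the weight.** Since $\theta$ is increasing, left translations are contractions in $L^2(\theta\,ds)$, and they are strongly continuous by density. By Step 2, $c_1[u']$ is therefore well defined and continuous on $[0,1]$.

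For $h>0$, integrate by parts on $(s_k,T)$, where $s_k\to0$ is chosen so that $\theta(s_k)\|u(s_k)\|\to0$. Using $\theta'=1-\gamma\theta$, we obtain (3.6). In particular, $c_1[u']$ is Lipschitz on $[0,1]$.

Now take $i=1$ and $f=u'$ in (3.7). The left side is nonnegative, so
$$
\int_h^T\big(\theta(s)-\theta(s-h)\big)\|u'(s)\|^2ds\le2\big(c_1[u'](0)-c_1[u'](h)\big)+O(h)=O(h).
$$
Dividing by $h$ and using Fatou's lemma gives $\int_0^T\theta'\|u'\|^2ds<\infty$. Thus $u\in H^1(0,T;L^2(\Omega))$. One more integration by parts gives (3.5). ∎

### 3.3 Cauchy data on the interface

Assume $(G)$. The energy arguments below are elementary versions of standard semiclassical propagation and elliptic estimates (see [11]).

Let $\rho$ be the signed distance to $\Sigma$, positive in $\omega$. For small $\rho_0$, normal coordinates identify $\{|\rho|\le\rho_0\}\subset\Omega$ with $[-\rho_0,\rho_0]\times\Sigma$. Let $J$ be the Jacobian, so that $J=1$ on $\Sigma$, and let $P=-\Delta_\Sigma$. If $d=1$, then $P=0$. In this subsection primes denote $\partial_\rho$.

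The substitution $V=J^{1/2}f$ removes the first order normal derivative from the Laplacian:
$$
J^{1/2}(\Delta-a)f=V''-PV-R(\rho)V,\qquad R(\rho)=\rho R_2(\rho)+R_0(\rho).\tag{3.9}
$$
Here $R_k(\rho)$ is a differential operator on $\Sigma$ of order at most $k$, with coefficients smooth in all variables. We write $\|\cdot\|_\Sigma$ for $L^2$ norms on $\Sigma$, and define Sobolev norms on $\Sigma$ by powers of $1+P$.

Let $\mathcal O_\pm=\{0<\pm\rho<\rho_0\}$. If $f,\Delta f\in L^2(\mathcal O_\pm)$, then (3.9) shows that $V''$ is square integrable with values in $H^{-2}(\Sigma)$. Hence
$$
\sup_\rho\big(\|V\|_{H^{-2}(\Sigma)}+\|V'\|_{H^{-2}(\Sigma)}\big)\le C\big(\|f\|_{L^2(\mathcal O_\pm)}+\|\Delta f\|_{L^2(\mathcal O_\pm)}\big),\tag{3.10}
$$
and the Cauchy data $\Gamma_\pm f=(V(0),V'(0))\in H^{-2}(\Sigma)^2$ are well defined. If $f$ is $H^2$ across $\Sigma$, the two coincide and we write $\Gamma f$.

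The boundary of $\omega$ consists of $\Sigma$ and possibly some components of $\partial\Omega$. So for $f_1,f_2\in\operatorname{Dom}\Lambda$, Green's formula reads
$$
\int_\omega(f_2\Delta f_1-f_1\Delta f_2)\,dx=\int_\Sigma(V_1V_2'-V_1'V_2)=:[\Gamma f_1,\Gamma f_2].\tag{3.11}
$$

Let $\Pi_q$ be the spectral projector of $P$ for the interval $[0,q]$. For fixed $0<\alpha<\beta$ we have, in the operator norm of $L^2(\Sigma)$ and uniformly in $\rho$,
$$
\Pi_{\alpha p}R(1-\Pi_{\beta p})=O(p^{-\infty}),\qquad(1-\Pi_{\beta p})R\,\Pi_{\alpha p}=O(p^{-\infty}).\tag{3.12}
$$
To see this, let $(\nu_i,\phi_i)$ be orthonormal eigenpairs of $P$. The $N$-fold commutator of $P$ with $R$ has order at most $N+2$, so
$$
|\nu_i-\nu_k|^N|\langle R\phi_i,\phi_k\rangle_\Sigma|\le C(N)(1+\nu_i)^{N/2+1}.
$$
If one of the two eigenvalues is at most $\alpha p$ and the other, $\nu$, exceeds $\beta p$, the matrix entry is $O(\nu^{1-N/2})$. Summing squares with Weyl's law gives (3.12).

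**Lemma 3.3.** *Let $\tau>0$, and let $v\in H^1(0,2\tau;L^2(\mathcal O_\pm))$ satisfy*
$$
v_s+\Delta v-av=0\ \text{ in }\mathcal O_\pm\times(0,2\tau),\qquad v(0)=0,
$$
*with no boundary condition. Then*
$$
\Big\|\Pi_{4p}\int_0^\tau e^{-ps}\,\Gamma_\pm v(s)\,ds\Big\|_\Sigma=O(p^{-\infty}).
$$

*Proof.* We treat $\mathcal O_+$; the other side is symmetric. By (3.10), $\Gamma_+v\in L^2(0,2\tau;H^{-2}(\Sigma)^2)$. Put
$$
\delta=p^{-1/3},\qquad V=J^{1/2}\int_0^\tau e^{-ps}v(s)\,ds.
$$
As $p\to\infty$, the function $V$ is bounded in $L^2(\mathcal O_+)$ and in the norm on the left of (3.10). Integrating by parts in $s$ gives
$$
V''+(p-P)V=RV+O(e^{-p\tau}),\tag{3.13}
$$
with the error measured in $L^2(\mathcal O_+)$.

**Step 1. Smallness at $\rho=\delta$.** The function $e^{-as}v$ solves the heat equation in the time variable $-s$. Apply the interior estimates for that equation [4, §2.3.3] on cylinders $B(x,\delta/2)\times(s,s+\delta^2/4)$. For $\rho(x)=\delta$ and $0<s\le\tau$, they give
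$$
|\partial_s^kv|+|\partial_s^k\nabla v|\le C(k)\delta^{-2k-d-3}.
$$
The same estimates show that $v$ is smooth up to $s=0$ inside $\mathcal O_+$. There $\partial_s^kv(0)=(a-\Delta)^kv(0)=0$ for all $k$. By Taylor's formula, $|v|+|\nabla v|\le C(k)s^k\delta^{-2k-d-3}$ at $\rho=\delta$. Since $p^{-k}\delta^{-2k}=p^{-k/3}$,
$$
\|V(\delta)\|_\Sigma+\|V'(\delta)\|_\Sigma=O(p^{-\infty}).\tag{3.14}
$$

**Step 2. Propagation to $\Sigma$ at low tangential frequencies.** For $0<\alpha<1$, let $W_\alpha=\Pi_{\alpha p}V$ and
$$
E_\alpha=\max_{0\le\rho\le\delta}\Big(\|W_\alpha'\|_\Sigma^2+\langle(p-P)W_\alpha,W_\alpha\rangle_\Sigma\Big)^{1/2}.
$$
By (3.10), $E_\alpha\le Cp^{3/2}$. Let $\alpha<\beta<1$, and apply $\Pi_{\alpha p}$ to (3.13). The energy inequality for this ordinary differential equation, together with (3.12) and (3.14), gives
$$
E_\alpha\le\int_0^\delta\|RW_\beta\|_\Sigma\,d\rho+O(p^{-\infty}).
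$$
On $[0,\delta]$ we have $\|RW_\beta\|_\Sigma\le C(\delta p+1)\|W_\beta\|_\Sigma\le C\delta p^{1/2}E_\beta$. Hence
$$
E_\alpha\le Cp^{-1/6}E_\beta+O(p^{-\infty}).
$$
Iterating along arbitrarily long finite chains in $[1/2,3/4]$ gives $E_{1/2}=O(p^{-\infty})$. This proves the assertion with $\Pi_{p/2}$ in place of $\Pi_{4p}$.

**Step 3. Enlarging the frequency range.** The function
$$
F(\xi)=\Pi_{4p}\int_0^\tau e^{-p\xi s}\Gamma_+v(s)\,ds
$$
is holomorphic for $\operatorname{Re}\xi>0$, and $\|F\|_\Sigma\le Cp$ there. By Step 2 with parameter $p\xi$, it is $O(p^{-\infty})$ uniformly for $\xi\in[8,9]$. The two-constants theorem [9, §4.3], applied to the subharmonic function $\log\|F\|_\Sigma$, gives
$$
\|F(1)\|_\Sigma\le(Cp)^{1-\vartheta}\max_{[8,9]}\|F\|_\Sigma^{\vartheta}=O(p^{-\infty}).
$$
Here $\vartheta\in(0,1)$ is the harmonic measure of $[8,9]$ at the point $1$ in the slit half-plane, and it does not depend on $p$. ∎

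**Lemma 3.4.** *As $j\to\infty$, the norm $\|\Gamma e_j\|_\Sigma$ grows at most polynomially in $\lambda_j$, and*
$$
\|(1-\Pi_{4\lambda_j})\Gamma e_j\|_{H^2(\Sigma)^2}=O(\lambda_j^{-\infty}).
$$

*Proof.* Put $p=\lambda_j$, $\delta=p^{-1/3}$ and $V=J^{1/2}e_j$. By interior elliptic regularity, each Sobolev norm of $V$ on $\{|\rho|<\rho_0\}$ is bounded by a power of $p$. This gives the first assertion.

For $\alpha>1$, let
$$
W_\alpha=(1-\Pi_{\alpha p})V,\qquad I_\alpha=\int_{|\rho|<\delta/\alpha}\|W_\alpha\|^2_{H^1(\Sigma)}\,d\rho.
$$
If $1<\alpha<\beta$, then (3.9) and (3.12) give
$$
-W_\beta''+(P-p)W_\beta=-(1-\Pi_{\beta p})RW_\alpha+O(p^{-\infty}).
$$
Choose a cutoff $0\le\eta(\rho)\le1$, supported in $|\rho|<\delta/\alpha$ and equal to $1$ on $|\rho|\le\delta/\beta$, with $|\eta'|\le C/\delta$. Testing with $\eta^2W_\beta$ and dropping the term $\|(\eta W_\beta)'\|^2_\Sigma$ gives
$$
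\int\eta^2\langle(P-p)W_\beta,W_\beta\rangle_\Sigma\,d\rho\le\int\Big(\eta'^2\|W_\beta\|_\Sigma^2+\eta^2|\langle RW_\alpha,W_\beta\rangle_\Sigma|\Big)d\rho+O(p^{-\infty}).
$$
The left side is at least $cI_\beta$, because $P-p\ge(1-1/\beta)P$ on the range of $1-\Pi_{\beta p}$. On the right side, use (3.9) and
$$
\|W_\beta\|^2_\Sigma\le\|W_\alpha\|^2_\Sigma\le p^{-1}\|W_\alpha\|^2_{H^1(\Sigma)}.
$$
This yields
$$
I_\beta\le C(\delta^{-2}p^{-1}+\delta+p^{-1})I_\alpha+O(p^{-\infty})\le Cp^{-1/3}I_\alpha+O(p^{-\infty}).
$$
Iterating along chains in $[2,4]$ gives $I_4=O(p^{-\infty})$.

After rescaling $\rho$ by $\delta$, the function $W_4$ is $O(p^{-\infty})$ in $L^2((-\frac14,\frac14)\times\Sigma)$, and each of its Sobolev norms is polynomially bounded. By interpolation it is $O(p^{-\infty})$ in every Sobolev norm. Taking traces at $\rho=0$ completes the proof. ∎

## 4 A uniqueness theorem for minimal norm controls

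By (3.4), the function $u$ associated with an optimal control always satisfies $L_0u\in\mathcal F$. We show that $L_1u$ cannot also belong to $\mathcal F$, unless $u=0$.

**Theorem 4.1.** *Assume $(G)$, and let $a,\gamma\in\mathbb R$ and $T>0$. If $u\in\mathcal Y_T$ and $L_0u,L_1u\in\mathcal F$, then $u=0$.*

*Proof.* Write $u=\chi_\omega\psi$ and $L_iu=e^{-\varepsilon\Lambda}f_i$, with $0<\varepsilon<T$ and $f_i\in L^2(\Omega)$. Put $\tau=\varepsilon/4$. Primes now denote $\partial_s$.

By (3.2),
$$
c_i[u](h)=\langle f_i,\psi(\varepsilon+h)\rangle\qquad(h\ge0).\tag{4.1}
$$
These functions are smooth, so Lemma 3.2 gives $u\in H^1(0,T;L^2(\Omega))$. Let $g=u(0)$, which vanishes a.e. outside $\omega$. We proceed in five steps.

**Step 1. We show that the Cauchy data of $\psi$ have a small Laplace transform.**

For $0\le s\le2\tau$ and $i=0,1$, define
$$
Z_i(s)=\int_s^T\theta(r)^ie^{-(r-s)\Lambda}u(r)\,dr-e^{-(\varepsilon-s)\Lambda}f_i.
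$$
Then
$$
-Z_i'+\Lambda Z_i=\theta^iu,\qquad Z_i(0)=0.\tag{4.2}
$$
Up to terms that are smooth on $[0,2\tau]$ with values in $\operatorname{Dom}\Lambda$, the derivative $Z_i'$ equals $\int_s^Te^{-(r-s)\Lambda}(\theta^iu)'(r)\,dr$. Maximal $L^2$ regularity therefore gives
$$
Z_i\in H^2(0,2\tau;L^2(\Omega))\cap H^1(0,2\tau;\operatorname{Dom}\Lambda).
$$
Set
$$
\zeta=2Z_1'+\gamma Z_1-Z_0,\qquad v=\zeta+\theta u.
$$
Then $v\in H^1(0,2\tau;L^2(\Omega))$. Since $\theta(0)=0$, (4.2) gives $Z_1'(0)=0$, and hence $v(0)=0$. It also gives
$$
-\zeta'+\Lambda\zeta=2(\theta u)'+\gamma\theta u-u=2\theta u'+\theta'u.
$$
Away from $\Sigma$ we have $(\Delta-a)u=u'$, and therefore
$$
(-\partial_s-\Delta+a)(\theta u)=-\theta'u-2\theta u'.
$$
Adding the last two identities shows that $v$ satisfies the assumptions of Lemma 3.3 on both sides of $\Sigma$.

For a.e. $s$, the function $\zeta(s)$ is $H^2$ across $\Sigma$. Thus
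$$
\Gamma_+v-\Gamma_-v=\theta\,\Gamma\psi.
$$
By (3.10), $\Gamma\psi=\Gamma_+u\in L^2(0,\tau;H^{-2}(\Sigma)^2)$. Put
$$
G_i(p)=\int_0^\tau e^{-ps}\theta(s)^i\,\Gamma\psi(s)\,ds.
$$
Lemma 3.3 gives $\|\Pi_{4p}G_1(p)\|_\Sigma=O(p^{-\infty})$.

It remains to divide by $\theta$. Expanding $1/\theta$ in exponentials and using Fubini's theorem, we have
$$
G_0(p)=\begin{cases}
\gamma\sum_{k\ge0}G_1(p+k\gamma),&\gamma>0,\\[2pt]
\int_p^\infty G_1(q)\,dq,&\gamma=0,\\[2pt]
|\gamma|\sum_{k\ge1}G_1(p+k|\gamma|),&\gamma<0.
\end{cases}
$$
Since $\Pi_{4p}=\Pi_{4p}\Pi_{4q}$ for $q\ge p$, it follows that
$$
\|\Pi_{4p}G_0(p)\|_\Sigma=O(p^{-\infty}).\tag{4.3}
$$

**Step 2. We show that $g\in\operatorname{Dom}\Lambda^k$ for every $k$.**

By (3.11),
$$
\frac d{ds}\langle u,e_j\rangle+\lambda_j\langle u,e_j\rangle=[\Gamma\psi,\Gamma e_j].
$$
By (4.2),
$$
\int_0^\tau e^{-\lambda_js}\langle u,e_j\rangle\,ds=-e^{-\lambda_j\tau}\langle Z_0(\tau),e_j\rangle.
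$$
Multiply the first identity by $e^{-\lambda_js}$, integrate over $(0,\tau)$ and use the second. We obtain
$$
\langle g,e_j\rangle=e^{-\lambda_j\tau}\langle u(\tau)-2\lambda_jZ_0(\tau),e_j\rangle-[G_0(\lambda_j),\Gamma e_j].
$$
The first term is exponentially small. The bracket equals
$$
[\Pi_{4\lambda_j}G_0(\lambda_j),\Gamma e_j]+[G_0(\lambda_j),(1-\Pi_{4\lambda_j})\Gamma e_j].
$$
Since $G_0(\lambda_j)$ is bounded in $H^{-2}(\Sigma)^2$, both terms are $O(\lambda_j^{-\infty})$, by (4.3) and Lemma 3.4. Hence $\langle g,e_j\rangle=O(\lambda_j^{-\infty})$, and Weyl's law proves the claim.

Since $g=0$ on the open set $\Omega\setminus\overline\omega$ and $\Sigma$ has measure zero, every $\Lambda^kg$ vanishes a.e. outside $\omega$.

**Step 3. We show that $u\in C^\infty([0,T];L^2(\Omega))$ and $u^{(k)}(0)=(-\Lambda)^kg$.**

We prove by induction that $u^{(k)}$ satisfies the assumptions of Lemma 3.2. This holds for $k=0$ by (4.1). Suppose that it holds up to $k$. Then $u\in H^{k+1}(0,T;L^2(\Omega))$.

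In $\omega$ we have $u^{(k)}(s)=(\Delta-a)^ku(s)$. Letting $s\to0$ in the sense of distributions gives $u^{(k)}(0)=(-\Lambda)^kg$ in $\omega$. Outside $\omega$ both sides vanish.

By the support property in Step 2, $u$ and $\psi$ are interchangeable when paired with any $\Lambda^lg$. So for all $l\geq0$ and $h>0$,
$$
\frac{d^l}{dh^l}\langle u^{(k)}(0),u^{(k+1)}(h)\rangle=\langle(-\Lambda)^kg,(-\Lambda)^{k+1+l}\psi(h)\rangle=\langle(-\Lambda)^{2k+1+l}g,u(h)\rangle.
$$
The right side is continuous up to $h=0$. Formulas (3.5) and (3.6), applied to $u^{(k)}$, now show that $c_0[u^{(k+1)}]$ and $c_1[u^{(k+1)}]$ belong to $C^\infty([0,1])$. This completes the induction.

**Step 4. We show that $g=0$.**

From now on, constants do not depend on $k$. By (4.1), (3.1) and Step 3,
$$
\Big|\int_0^T\langle u,u^{(k)}\rangle\,ds\Big|+\|u^{(k)}(T)\|\le C^{k+1}k!.\tag{4.4}
$$
Repeated integration by parts gives
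$$
2\int_0^T\langle u,u^{(2k+1)}\rangle\,ds=\Big[\sum_{l=0}^{2k}(-1)^l\langle u^{(l)},u^{(2k-l)}\rangle\Big]_{s=0}^{s=T}.
$$
At $s=0$, each inner product equals $\|\Lambda^kg\|^2$, and so does the alternating sum. By (4.4), $\|\Lambda^kg\|^2\le C^{k+1}(2k+1)!$. After enlarging $C$,
$$
\|\Lambda^kg\|\le C^{k+1}k!.
$$
Thus $\sum_kr^k\Lambda^kg/k!$ converges for small $r>0$, which means that $g\in\mathcal F$. So $g$ is analytic in $\Omega$. It vanishes on the nonempty open set $\Omega\setminus\overline\omega$, and hence $g=0$.

**Step 5. We show that $u=0$.**

By Steps 3 and 4, all derivatives of $u$ vanish at $s=0$. Therefore
$$
\int_0^T\|u^{(k)}\|^2ds=(-1)^k\int_0^T\langle u,u^{(2k)}\rangle\,ds+\sum_{l=0}^{k-1}(-1)^l\langle u^{(k-1-l)}(T),u^{(k+l)}(T)\rangle.
$$
By (4.4), the right side is at most $(C^{k+1}k!)^2$ for a suitable $C$. Taylor's formula gives
$$
\|u(s)\|\le\frac{s^{k-1}}{(k-1)!}\int_0^s\|u^{(k)}(r)\|\,dr\le\sqrt T\,k\,C^{k+1}s^{k-1}.
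$$
Letting $k\to\infty$, we find that $u(s)=0$ for all small $s>0$. For such $s$, the analytic function $\psi(s)$ vanishes on $\omega$, and hence on $\Omega$. The semigroup property then gives $\psi=0$. ∎

## 5 Proof of main results

We use $z_0$, $w_0$ and $u$ as in Lemma 3.1. Bars denote the same objects for a second pair.

### 5.1 Proof of Theorem 2.1

(i) If $z_0=0$, then (3.4) and (3.3) give $u=0$ on $(0,T)$. The second identity in (3.4) becomes $\sigma(T)=e^{T(\Delta-\mu)}w_0$. The claim follows from (1.3).

(ii) Suppose that $\sigma(T)\in\mathcal F$. By (3.4), both $L_0u$ and $L_1u$ belong to $\mathcal F$. Theorem 4.1 gives $u=0$, so $e^{-T\Lambda}z_0=0$ and $z_0=0$. This contradicts the assumption. Thus $\sigma(T)\notin\mathcal F$, and in particular $\sigma(t)\ne0$ for $t\ge T$.

The coefficients $\langle\sigma(T),e_j\rangle$ are bounded, so
$$
\limsup_{j\to\infty}\lambda_j^{-1}\log|\langle\sigma(T),e_j\rangle|\le0.
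$$
If this upper limit were negative, Weyl's law would give $\sigma(T)\in\mathcal F$. Hence it is zero. Since
$$
\langle\sigma(t),e_j\rangle=e^{-(t-T)(\lambda_j+\gamma)}\langle\sigma(T),e_j\rangle,
$$
formula (2.2) follows.

(iii) Suppose that $\sigma(t)=\bar\sigma(t)$ in $\Omega_0$. Both functions are analytic, so they agree in $\Omega$. If $\bar z_0=0$, then (i) and the injectivity of the heat semigroup give $\sigma(T)=e^{T(\Delta-\mu)}\bar w_0\in\mathcal F$, contrary to (ii).

So (2.2) applies to both pairs. It gives $T=\bar T$, and then $\sigma(T)=\bar\sigma(T)$. Subtracting the two versions of (3.4), we get
$$
L_0(u-\bar u)=-e^{-T\Lambda}(z_0-\bar z_0),
$$
$$
L_1(u-\bar u)=e^{-T\Lambda}\big(e^{-\gamma T}(w_0-\bar w_0)-\theta(T)(z_0-\bar z_0)\big).
$$
Theorem 4.1, applied to $u-\bar u\in\mathcal Y_T$, gives $u=\bar u$. The first identity then gives $z_0=\bar z_0$, and the second gives $w_0=\bar w_0$.

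Conversely, suppose that (2.3) holds. Then $L_0(u-\bar u)=0$, so $u=\bar u$ on $(0,T)$ by (3.3). By (3.4), $\sigma(T)=\bar\sigma(T)$, and hence $\sigma(t)=\bar\sigma(t)$. ∎

### 5.2 Proof of Theorem 2.2

The vectors $\mathbf 1$ and $\mathbf b$ form a basis of $\mathbb R^2$. By (2.1), $\boldsymbol\kappa\cdot\mathbf 1=0$ and $\boldsymbol\kappa\cdot\mathbf b=\boldsymbol\ell\cdot A\mathbf b$. The orthogonal complement of $\boldsymbol\ell$ is $\mathbb R\mathbf b$. Hence $\boldsymbol\kappa\ne\mathbf 0$ exactly when (2.4) holds.

In that case $\boldsymbol\kappa$ is a nonzero multiple of $(1,-1)^\top$. So $\boldsymbol\kappa\cdot\mathbf y_0\ne0$ whenever $\mathbf y_0\notin S$, and $\boldsymbol\ell,\boldsymbol\kappa$ are linearly independent. If two synchronized states agree as stated, Theorem 2.1(iii) gives $T=\bar T$ and $\mathbf y_0=\bar{\mathbf y}_0$.

We may assume that $M\le\bar M$. The optimal control for $(M,\mathbf y_0)$ is then also optimal for $(\bar M,\mathbf y_0)$. By $(a_1)$, its norm equals both $M$ and $\bar M$. ∎

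### 5.3 Proof of Theorem 2.3

We begin with a compactness argument. Let $A_i\to A$ be arbitrary matrices, and let $T_i\to T_\infty<\infty$. Suppose that $\mathbf u_i\in\mathcal U_M$ vanishes after $T_i$ and drives $\mathbf y_0$ to $\mathbf 0$ at time $T_i$, for the system with matrix $A_i$.

A subsequence converges weakly to some $\mathbf u\in\mathcal U_M$, which vanishes after $T_\infty$. For $t>T_\infty$ and large $i$,
$$
e^{-tA_i}e^{t\Delta}\mathbf y_0+\int_0^te^{-(t-r)A_i}e^{(t-r)\Delta}\chi_\omega B\mathbf u_i(r)\,dr=\mathbf 0.
$$
Passing to the weak limit shows that the solution of (1.1) with control $\mathbf u$ vanishes for $t>T_\infty$, and by continuity at $T_\infty$. Hence $\widehat T(M,\mathbf y_0)\le T_\infty$.

By $(a_2)$, every synchronizing control for a matrix with unequal row sums is a null control. The argument above therefore gives the second inequality of the theorem.

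Taking $A_i=A$ shows that $\widehat T(M,\mathbf y_0)$ is attained when it is finite. A null control also synchronizes, so $T(M,\mathbf y_0)\le\widehat T(M,\mathbf y_0)$. If equality held, the unique optimal synchronizing control would be a null control. Then $\sigma=0$, contrary to Theorem 2.1(ii). ∎

### 5.4 Proof of Proposition 2.4

When $\omega=\Omega$, we have $u=\psi$, so $\langle u(s),e_j\rangle$ is a constant multiple of $e^{-\lambda_js}$. Consequently
$$
\langle L_1u,e_j\rangle=\theta_j\langle L_0u,e_j\rangle,\qquad\theta_j=\frac{\int_0^T\theta(s)e^{-2\lambda_js}ds}{\int_0^Te^{-2\lambda_js}ds}\in[0,\theta(T)].
$$
The numbers $\theta_j$ are bounded, so (3.4) gives $\sigma(T)=e^{T(\Delta-\mu)}f$ for some $f\in L^2(\Omega)$.

Replacing $\mathbf y_0$ by $\mathbf y_0-f\mathbf 1$ subtracts $(e^{t(\Delta-\mu)}f)\mathbf 1\in S$ from every controlled trajectory. The optimal time and the optimal control are therefore unchanged, and the new synchronized state is $0$. ∎

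For the standard facts on analytic semigroups used above, see [5].

## References

[1] F. Ammar Khodja, A. Benabdallah, C. Dupaix and M. González-Burgos, A generalization of the Kalman rank condition for time-dependent coupled linear parabolic systems, *Differ. Equ. Appl.* 1 (2009), 427–457.

[2] F. Ammar Khodja, F. Chouly and M. Duprez, Partial null controllability of parabolic linear systems, *Math. Control Relat. Fields* 6 (2016), 185–216; arXiv:1701.05483.

[3] S. Ervedoza and E. Zuazua, A systematic method for building smooth controls for smooth data, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010), 1375–1401.

[4] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, 2010.

[5] A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.

[6] T. Li and B. Rao, On the exactly synchronizable state to a coupled system of wave equations, *Port. Math.* 72 (2015), 83–100.

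[7] S. Micu and E. Zuazua, Regularity issues for the null-controllability of the linear 1-d heat equation, *Systems Control Lett.* 60 (2011), 406–413.

[8] C. Quan, G. Wang, L. Wang and Q. Yan, Exact truncation and radial rigidity in time-optimal control, arXiv:2609.22802 (2026).

[9] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[10] L. Wang and Q. Yan, Minimal time control of exact synchronization for parabolic systems, *ESAIM Control Optim. Calc. Var.* 27 (2021), article 42; arXiv:1803.00244.

[11] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
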